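# Pure Privacy Does Not Imply Pure Typical Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

On i.i.d. data, approximate typical stability and approximate differential privacy solve the same problems, up to a polynomial change in the sample size. We ask whether this remains true for the pure versions of the two notions, and show that it does not. Halfspaces with margin $\gamma$ in $d$ dimensions can be learned with pure differential privacy from $O(\gamma^{-2})$ examples. We prove that learning them with $(\eta,\tau,\nu)$-typical stability, for constant $\nu$ and accuracy, takes

$$\Theta\left(\frac{\ln\min\{d,\,1/\tau\}}{\eta^2\gamma^4}\right)$$

examples, provided that $\eta\le c/\gamma^2$ and that $\min\{d,1/\tau\}$ is large in terms of $\gamma$ and $\eta$. The lower bound holds for improper learners. In the pure case $\tau=0$, no sample size suffices for all dimensions.

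We also show that this example is extremal. For any bounded loss on a finite domain $\mathcal X$, a pure private learner with $m$ examples yields a pure typically stable one with $O(m^2(m+\ln\ln|\mathcal X|)/\eta^2)$ examples. For realizable learning of total concept classes, the dependence on $\mathcal X$ can be removed. Finally, we deduce that extra samples cannot in general reduce the parameter $\eta$, and that adaptively composing two pure typically stable algorithms can solve problems that no single one solves with a comparable sample size.

## 1 Introduction

Typical stability was introduced by Bassily and Freund [BF16]. An algorithm is $(\eta,\tau,\nu)$-typically stable if, on all but a $\nu$ fraction of datasets, its output is $(\eta,\tau)$-indistinguishable from that of an oracle that sees only the data distribution. For i.i.d. data this is the perfect generalization of Cummings et al. [CLN+16]. The approximate case $\tau>0$ is now known to be equivalent to approximate differential privacy [DMNS06] and to replicability, up to polynomial overhead [BGH+23, GKK+23].

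**Pure Typical Stability.** When $\tau=0$, a typical dataset must bound the likelihood ratio at all outputs simultaneously. There is a hint in [BF16] that this requirement behaves differently from pure privacy: their adaptive composition theorem takes pure algorithms and returns only an approximate guarantee. This leads to our question. *Can every learning problem that is solvable with pure differential privacy also be solved with pure typical stability, given enough samples?*

**A Tight Bound for Large-Margin Halfspaces.** The answer is no. Let $K=\min\{d,1/\tau\}$, and suppose that

$$\gamma\le \tfrac1{100},\qquad \eta\le c\gamma^{-2},\qquad \ln K\ge C\max\{\gamma^{-4},\ln(1/\eta)\},\qquad 1/K\le\nu\le\tfrac18,$$

where $c$ and $C$ are absolute constants. We show that learning halfspaces with margin $\gamma$ under $(\eta,\tau,\nu)$-typical stability takes $\Theta(\eta^{-2}\gamma^{-4}\ln K)$ examples (Theorems 4.1 and 5.5). The lower bound allows arbitrary output classifiers and assumes stability only on distributions that have the margin. The upper bound outputs a halfspace and is stable on every distribution.

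**From Privacy to Stability.** The upper bound follows from a conversion that works for every bounded loss (Theorem 5.4). At constant accuracy and constant $\nu$, it turns $m$ examples under pure privacy into

$$O\Big(\frac{m^2}{\eta^2}\big(m+\min\{\ln\ln|\mathcal X|,\ \ln(1/\tau)\}\big)\Big)$$

examples under typical stability. Halfspaces show that this is optimal once the minimum exceeds a constant multiple of $m^2+\ln(1/\eta)$. In particular, the factor $\ln(1/\tau)$ in known conversions cannot be avoided, even if one starts from pure privacy and may redesign the algorithm. We do not claim optimality outside these ranges, and we do not consider running time.

**Amplification and Composition.** Halfspaces do have a dimension-free pure learner with $\eta=500/\gamma^2$. Hence extra samples cannot in general be traded for a smaller $\eta$, as they can in differential privacy. They also have a dimension-free learner that composes two pure typically stable algorithms. Hence the loss of purity under adaptive composition cannot be repaired by a better analysis, or by replacing the composed algorithm with another one (Section 6.1).

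**Total Concept Classes.** The margin is a promise on the data, and some such promise is needed for the separation. For realizable learning of total concept classes, the two pure notions are polynomially equivalent (Section 6.2).

**Other Related Work.** Cummings et al. [CLN+16] showed that pure privacy implies pure perfect generalization, with a loss that depends on the size of the output range. Ghazi et al. [GKK+23] proved a range-free implication for $\tau>0$. The earlier lower bounds that we know of, [CLN+16, Theorem 5.5] and [BGH+23, Theorem 5.5], give polynomial gaps from privacy and do not grow as $\tau\to0$. Moran, Schefler and Shafer [MSS23] proved pure privacy equivalent to a one-sided form of pure perfect generalization in which $\eta$ may grow with the sample size. Here $\eta$ is fixed. The composition theorem of [BF16] is revisited in [BBE+26]; our proofs do not use it.

Dimension-free private learners for large-margin halfspaces are given in [NUZ20]. Blondal et al. [BHH+25] showed that the list replicability number of this class grows with $d$. Their topological proof needs an individual hypothesis that is output with large probability, and a typically stable learner need not have one.

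Our lower bound uses the second-moment method for Gaussian mixtures [IS03] and the Maurey–Pisier interpolation [Pis86]. Our algorithms combine known tools: the exponential mechanism [MT07], its PAC-Bayes analysis [Cat07], and Newman's sampling argument [New91], as applied to private learning in [BNS13, FX15].

**Notation.** We write $P$ for a distribution on the domain $\mathcal X$, $\mathbf X\sim P^n$ for a random dataset, and $\mathbf x$ for a fixed one. For an algorithm $\mathcal A$ with finite range, $A_{\mathbf x}(h)=\mathbb P[\mathcal A(\mathbf x)=h]$. We write $\Phi$ for the standard normal distribution function, $\mathrm{TV}$ for total variation distance, and $z_+$ for $\max\{z,0\}$. We set $\mathrm{sign}(0)=1$ and $1/0=\infty$.

## 2 Definitions

For distributions $W,W'$, we write $W\approx_{\eta,\tau}W'$ if every event $\mathcal O$ satisfies $W(\mathcal O)\le e^\eta W'(\mathcal O)+\tau$ and $W'(\mathcal O)\le e^\eta W(\mathcal O)+\tau$. On a finite set, the first family of inequalities is equivalent to $\sum_h(W(h)-e^\eta W'(h))_+\le\tau$.

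### 2.1 Stability and Privacy

**Definition 2.1 (Typical Stability [BF16]).** Let $\mathcal P$ be a family of distributions on $\mathcal X$. A randomized algorithm $\mathcal A:\mathcal X^n\to\mathcal Z$ is $(\eta,\tau,\nu)$-*typically stable* with respect to $\mathcal P$ if for each $P\in\mathcal P$ there is a distribution $\mathcal W(P)$ such that

$$\mathbb P_{\mathbf X\sim P^n}\big[\mathcal A(\mathbf X)\approx_{\eta,\tau}\mathcal W(P)\big]\ge1-\nu.$$

The guarantee is *pure* if $\tau=0$. When $\mathcal P$ is omitted, it is the family of all distributions on $\mathcal X$.

The pairwise variant of the definition in [BF16] implies this one, by fixing one of its two datasets. Our lower bound therefore covers both.

An algorithm is $(\varepsilon,\delta)$-*differentially private* if $\mathcal A(\mathbf x)\approx_{\varepsilon,\delta}\mathcal A(\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ differ in one entry.

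### 2.2 Large-Margin Halfspaces

Let $\mathcal V=\{\pm d^{-1/2}\}^d$ and $\mathcal X_d=\mathcal V\times\{\pm1\}$. Let $\mathcal H$ be the set of all functions $h:\mathcal V\to\{\pm1\}$, and let $\mathrm{err}_P(h)=\mathbb P_{(y,\sigma)\sim P}[h(y)\ne\sigma]$.

**Definition 2.2.** The family $\mathcal P_{d,\gamma}$ consists of the distributions $P$ on $\mathcal X_d$ for which some unit vector $u$ satisfies $\sigma\langle u,y\rangle\ge\gamma$ on the support of $P$. A $\gamma$-*learner* is an algorithm $\mathcal A:\mathcal X_d^n\to\mathcal H$ with $\mathbb E[\mathrm{err}_P(\mathcal A(\mathbf X))]\le1/4$ for all $P\in\mathcal P_{d,\gamma}$.

Since $\mathcal V$ lies on the unit sphere, a lower bound for this problem also holds on the sphere and the ball.

## 3 Basic Properties of Typically Stable Learners

Throughout this section, $d\ge2$, $\gamma\le1/2$, and $\mathcal A$ is a $\gamma$-learner on $n$ examples that is $(\eta,\tau,1/8)$-typically stable with respect to $\mathcal P_{d,\gamma}$. Put

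$$\tau_1=(1+e^\eta)\tau,\qquad B=60\eta\sqrt n.$$

We show that the oracle may be taken to be accurate, and that all of its answers are nearly dominated by a single distribution.

**Lemma 3.1 (Accurate Oracle).** *There is a Borel map $P\mapsto W_P$ from $\mathcal P_{d,\gamma}$ to distributions on $\mathcal H$ such that $\mathbb E_{h\sim W_P}[\mathrm{err}_P(h)]\le2/7$, and such that $\mathcal S_P=\{\mathbf x:\mathcal A(\mathbf x)\approx_{2\eta,\tau_1}W_P\}$ satisfies $P^n(\mathcal S_P)\ge7/8$.*

*Proof.* The datasets $\mathbf y$ with $\mathcal A(\mathbf y)\approx_{\eta,\tau}\mathcal W(P)$ have mass at least $7/8$. So one of them gives expected error at most $(1/4)/(7/8)=2/7$, and for it the law of $\mathcal A(\mathbf y)$ has both properties. Order the finite set $\mathcal X_d^n$, and let $W_P$ be the law of $\mathcal A(\mathbf y)$ for the first $\mathbf y$ having both properties. For fixed $\mathbf y$ they are closed conditions on $P$, so the map is Borel. ∎

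**Lemma 3.2 (Common Prior).** *There is a distribution $\rho$ on $\mathcal H$ such that every $P\in\mathcal P_{d,\gamma}$ satisfies*

$$\sum_h\big(W_P(h)-e^B\rho(h)\big)_+\le30\sqrt n\,e^B\tau_1.$$

*Proof.* Call $P$ and $P'$ *adjacent* if all their mixtures lie in $\mathcal P_{d,\gamma}$. For such a pair let $J=\lceil4\sqrt n\rceil$ and

$$P_j=\cos^2\!\big(\tfrac{j\pi}{2J}\big)P+\sin^2\!\big(\tfrac{j\pi}{2J}\big)P',\qquad 0\le j\le J.$$

A sample from $P_j^n$ is generated from $n$ coins that choose between $P$ and $P'$. The laws of these coins for $j$ and $j+1$ have Hellinger affinity $\cos^n(\pi/2J)$. Hence

$$\mathrm{TV}(P_j^n,P_{j+1}^n)\le\sqrt{1-\cos^{2n}(\pi/2J)}\le\frac{\pi\sqrt n}{2J}\le\frac\pi8.$$

Since $\pi/8+1/4<1$, the sets $\mathcal S_{P_j}$ and $\mathcal S_{P_{j+1}}$ intersect. So $W_P$ and $W_{P'}$ are joined by a chain of $2J$ relations $\approx_{2\eta,\tau_1}$.

Fix $y_0\in\mathcal V$, let $P_0$ be the point mass at $(y_0,1)$, and set $\rho=W_{P_0}$. Any $P\in\mathcal P_{d,\gamma}$ is adjacent to the point mass at an example $(y,\sigma)$ in its support. Choose $y'\in\mathcal V$ within Hamming distance $\lceil d/2\rceil$ of both $\sigma y$ and $y_0$. Its inner product with each is at least $-1/2$. Two unit vectors with inner product at least $-1/2$ both have inner product at least $1/2$ with their normalized sum. Thus the point mass at $(y',1)$ is adjacent to those at $(y,\sigma)$ and $(y_0,1)$.

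Altogether $W_P$ and $\rho$ are joined by $k=6J\le30\sqrt n$ relations. These compose to $W_P\approx_{2k\eta,\;ke^{2k\eta}\tau_1}\rho$. ∎

## 4 A Lower Bound for Large-Margin Halfspaces

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\gamma\le1/100$, $0<\eta\le c\gamma^{-2}$ and $\tau\ge0$. Suppose that $K=\min\{d,1/\tau\}$ satisfies $\ln K\ge C\max\{\gamma^{-4},\ln(1/\eta)\}$. Then every $\gamma$-learner that is $(\eta,\tau,1/8)$-typically stable with respect to $\mathcal P_{d,\gamma}$ uses*

$$n\ge\frac{c\ln K}{\eta^2\gamma^4}$$

*examples. In particular, pure typical stability requires $n\ge c\ln d/(\eta^2\gamma^4)$.*

We first describe the idea. A hard distribution over instances cannot be fixed in advance. For any such distribution, a list of $e^{O(1/\gamma^2)}$ halfspaces serves most instances, and choosing stably from this list has a dimension-free cost. Our instances must therefore depend on the learner.

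We generate examples by rounding $\mathcal N(\mu,I)$ to the cube, with a rounding rule designed against the prior $\rho$ of Lemma 3.2. The rule ensures that, for $h\sim\rho$, the direction $v_h$ in which $\mu$ must move to improve $h$ is spread over $d^{\Omega(1)}$ dimensions (Lemma 4.2). It also preserves the margin (Lemma 4.3).

A shift of length $t$ in a random direction of this kind cannot be detected when $nt^2\ll\ln d$. So for most $h$, the parameters $\mu$ and $\mu+tv_h$ share typical datasets. Stability then prevents the shift from raising the probability of $h$ by more than a factor $e^{4\eta}$ (Lemma 4.4). Finally, a Gaussian change of measure turns this into a bound on accuracy (Lemma 4.5).

### 4.1 Proof of Theorem 4.1

Suppose that $\mathcal A$ is such a learner with $n<c\ln K/(\eta^2\gamma^4)$. Take $W_P$, $\mathcal S_P$, $\rho$, $\tau_1$ and $B$ from Section 3, and set

$$\lambda=d^{-1/4},\qquad s=10\gamma,\qquad t=50\eta s^2,\qquad \ell=nt^2,\qquad M=K^{1/100}.$$

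For $c\le1\le C$, the hypotheses give

$$t\le5000c,\quad \ell\le5000^2c\ln K,\quad B\le60\sqrt{c/C}\,\ln K,\quad \gamma^{-2}\le\tfrac{\ln K}{C},\quad \tfrac1\eta\le K^{1/C},\quad n\le K^{2/C}\ln^2K.$$

Choosing $c$ small and then $C$ large, we obtain

$$t\le\tfrac1{10},\qquad \max\big\{e^\ell,\ e^B,\ e^{2\eta},\ e^{t^2/s^2},\ n,\ 1/\eta,\ 1/\gamma\big\}\le M. \tag{1}$$

By increasing $C$ we may also assume that $K$ exceeds any given absolute constant. Then

$$\tau_1\le2M/K,\qquad \sqrt\lambda\le K^{-1/8},\qquad e^{-\gamma^2d}\le1/K,\qquad d^{1/4}\ge4/\gamma^2. \tag{2}$$

A *rounding rule* assigns to each $\xi\in\mathbb R^d$ a distribution $R_\xi$ on $\mathcal V$, in a Borel way. Given such a rule and $\mu\in\mathbb R^d$, define a distribution $Q_\mu$ on $\mathcal X_d$ as follows: draw $\xi\sim\mathcal N(\mu,I)$, then $y\sim R_\xi$, then a uniform sign $\sigma$, and output $(\sigma y,\sigma)$. Put

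$$a_h(\mu)=1-2\,\mathrm{err}_{Q_\mu}(h).$$

Call a family of vectors $(v_h)_{h\in\mathcal H}$ *spread* if $\|v_h\|\le1$ for all $h$, and $\sum_h\rho(h)\langle v_h,u\rangle^2\le\lambda$ for all unit vectors $u$.

**Lemma 4.2.** *There is a rounding rule with the following properties.*

1. *Every $y$ in the support of $R_\xi$ satisfies $\langle\xi,y\rangle\ge\max_{y'\in\mathcal V}\langle\xi,y'\rangle-4/\lambda$.*
2. *Each $a_h$ is smooth, and it is odd if $\rho(h)>0$.*
3. *For every $\mu$, the family $(\nabla a_h(\mu))_h$ is spread.*

*Proof.* On $\mathbb R^{\mathcal H}$ use the semi-inner product $\langle f,f'\rangle_\rho=\sum_h\rho(h)f_hf'_h$. For $y\in\mathcal V$ define $G(y)\in[-1,1]^{\mathcal H}$ by $G_h(y)=(h(y)-h(-y))/2$. For a distribution $R$ on $\mathcal V$, let $G_R$ and $y_R$ be the means of $G(y)$ and $y$ under $R$. Let $R_\xi$ minimize the convex function

$$R\ \longmapsto\ \|G_R\|_\rho^2-\lambda\langle\xi,y_R\rangle.$$

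Among the minimizers, take the one of least Euclidean norm. This choice is Borel in $\xi$: it is the pointwise limit, as $\epsilon\downarrow0$, of the continuous minimizers obtained by adding $\epsilon\|R\|_2^2$.

Write $b(\xi)=G_{R_\xi}$. First-order optimality says that, for every distribution $R'$,

$$2\langle b(\xi),G_{R'}-b(\xi)\rangle_\rho\ge\lambda\langle\xi,y_{R'}-y_{R_\xi}\rangle. \tag{3}$$

Equivalently, $R_\xi$ is supported on minimizers of $2\langle b(\xi),G(y)\rangle_\rho-\lambda\langle\xi,y\rangle$. The first term lies in $[-2,2]$, which gives Property 1.

By strict convexity of the square, all minimizers $R$ have the same coordinate $(G_R)_h$ whenever $\rho(h)>0$. The reflection $y\mapsto-y$ negates $G$ and carries minimizers for $\xi$ to minimizers for $-\xi$. So $b_h$ is odd for these $h$. Since $a_h(\mu)=\mathbb E[b_h(\mu+g)]$ with $g\sim\mathcal N(0,I)$, Property 2 follows.

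Now apply (3) at $\xi$ with $R'=R_{\xi'}$, and at $\xi'$ with $R'=R_\xi$. Adding the two inequalities and using $\|y_{R_\xi}-y_{R_{\xi'}}\|\le2$ gives

$$\|b(\xi)-b(\xi')\|_\rho^2\le\lambda\|\xi-\xi'\|. \tag{4}$$

Fix a unit vector $u$ and let $\zeta=\langle g,u\rangle$, which is independent of $g-\zeta u$. Differentiating the Gaussian density gives

$$\langle\nabla a_h(\mu),u\rangle=\mathbb E[\zeta\,b_h(\mu+g)]=\mathbb E\big[\zeta\big(b_h(\mu+g)-b_h(\mu+g-\zeta u)\big)\big].$$

The middle expression is at most $1$ in absolute value. By (4), the last expression, viewed as a vector indexed by $h$, has $\rho$-norm at most $\sqrt\lambda\,\mathbb E|\zeta|^{3/2}\le\sqrt\lambda$. This is Property 3. ∎

We use this rounding rule from now on.

**Lemma 4.3.** *There is a Borel set $\mathcal G\subseteq\mathbb R^d$ of $\mathcal N(0,s^2I)$-measure at least $1-1/K$, and a Borel map $\mu\mapsto P_\mu\in\mathcal P_{d,\gamma}$ on $\mathcal G$, such that $\mathrm{TV}(P_\mu,Q_\mu)\le1/K$.*

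*Proof.* Let $\mathcal G=\{\mu:\frac1d\sum_i\Phi(|\mu_i|-\gamma)\ge\frac12+2\gamma\}$. For $\mu_i\sim\mathcal N(0,s^2)$ with $s=10\gamma\le0.1$,

$$\mathbb E\,\Phi(|\mu_i|-\gamma)\ge\frac12+\frac{\arctan s}{\pi}-\frac{\gamma}{\sqrt{2\pi}}\ge\frac12+2.75\gamma.$$

By Hoeffding's inequality, the complement of $\mathcal G$ has measure at most $e^{-\gamma^2d}\le1/K$.

Fix $\mu\in\mathcal G$ and let $u=\mathrm{sign}(\mu)/\sqrt d$. For $\xi\sim\mathcal N(\mu,I)$, the inequality $\mathrm{sign}(\mu_i)\xi_i>\gamma$ holds with probability $\Phi(|\mu_i|-\gamma)$, independently over $i$. So with probability at least $1-e^{-2\gamma^2d}$ it holds for at least $(\frac12+\gamma)d$ coordinates.

Suppose this happens, and let $y$ be in the support of $R_\xi$. Each such coordinate with $y_i\ne u_i$ lowers $\langle\xi,y\rangle$ from its maximum by at least $2\gamma/\sqrt d$. By Property 1 and (2), there are at most $2d^{3/4}/\gamma\le\gamma d/2$ of these. Hence $y$ and $u$ agree in at least $(1+\gamma)d/2$ coordinates, so $\langle u,y\rangle\ge\gamma$.

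Let $P_\mu$ be $Q_\mu$ conditioned on the example having margin at least $\gamma$ with respect to $u$. ∎

For $\mu\in\mathcal G$ write $W_\mu=W_{P_\mu}$ and $\mathcal S_\mu=\mathcal S_{P_\mu}$. Then

$$Q_\mu^n(\mathcal S_\mu)\ge\tfrac78-\tfrac nK\ge\tfrac56. \tag{5}$$

Define a truncated oracle $w_\mu$, and a remainder $r_\mu$ that accounts for $\tau$, by

$$w_\mu(h)=\min\{W_\mu(h),e^B\rho(h)\},\qquad r_\mu(h)=\sum_{\mathbf x\in\mathcal S_\mu}Q_\mu^n(\mathbf x)\big(w_\mu(h)-e^{2\eta}A_{\mathbf x}(h)\big)_+.$$

For $\mu\notin\mathcal G$ set $w_\mu=r_\mu=0$. For every $\mu$ we have

$$r_\mu(h)\le w_\mu(h)\le e^B\rho(h),\qquad \sum_hr_\mu(h)\le\tau_1. \tag{6}$$

In the pure case, $r_\mu=0$ everywhere and $w_\mu=W_\mu$ on $\mathcal G$.

**Lemma 4.4.** *Let $\mu\in\mathcal G$, let $(v_h)$ be spread, and put $\mu_h=\mu+tv_h$. Then*

$$\sum_hw_{\mu_h}(h)\le e^{4\eta}+3e^{B+\ell}\sqrt\lambda+36e^{2\eta+\ell}\tau_1+6\sum_hr_{\mu_h}(h).$$

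*Proof.* Let $\mathcal E=\{h:Q_{\mu_h}^n(\mathcal S_\mu)<1/2\}$. We first show that $\rho(\mathcal E)\le3e^\ell\sqrt\lambda$.

Assume $\rho(\mathcal E)>0$, and let $h,h'$ be independent draws from $\rho$ conditioned on $\mathcal E$. Compare the mixture $\mathbb E_h\,\mathcal N(\mu_h,I)^{n}$ with $\mathcal N(\mu,I)^{n}$. By (5), rounding the sample and testing membership in $\mathcal S_\mu$ distinguishes them with advantage at least $1/3$. Since $\chi^2\ge4\,\mathrm{TV}^2$, the $\chi^2$-divergence of the mixture from $\mathcal N(\mu,I)^n$ satisfies

$$\frac49\le\chi^2=\mathbb E\,e^{\ell\langle v_h,v_{h'}\rangle}-1\le e^\ell\,\mathbb E|\langle v_h,v_{h'}\rangle|\le\frac{e^\ell\sqrt\lambda}{\rho(\mathcal E)}.$$

Here we used $e^{\ell z}-1\le e^\ell|z|$ for $|z|\le1$, and then the spread condition. This proves the bound on $\rho(\mathcal E)$. By (6), the hypotheses in $\mathcal E$ contribute at most $3e^{B+\ell}\sqrt\lambda$ to the sum. Those with $\mu_h\notin\mathcal G$ contribute nothing.

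Now fix $h\notin\mathcal E$ with $\mu_h\in\mathcal G$, and write $q=Q_\mu^n$ and $q'=Q_{\mu_h}^n$. Data processing from the Gaussians gives $\mathbb E_{q'}[q'/q]\le e^\ell$. By Markov's inequality and (5), the set

$$\mathcal T=\mathcal S_\mu\cap\mathcal S_{\mu_h}\cap\{\mathbf x:q'(\mathbf x)\le6e^\ell q(\mathbf x)\}$$

has $q'(\mathcal T)\ge\frac12-\frac16-\frac16=\frac16$. Every dataset $\mathbf x$ satisfies

$$w_{\mu_h}(h)\le e^{4\eta}W_\mu(h)+e^{2\eta}\big(A_{\mathbf x}(h)-e^{2\eta}W_\mu(h)\big)_++\big(w_{\mu_h}(h)-e^{2\eta}A_{\mathbf x}(h)\big)_+.$$

Averaging over $q'$ conditioned on $\mathcal T$ gives

$$w_{\mu_h}(h)\le e^{4\eta}W_\mu(h)+36e^{2\eta+\ell}\sum_{\mathbf x\in\mathcal S_\mu}q(\mathbf x)\big(A_{\mathbf x}(h)-e^{2\eta}W_\mu(h)\big)_++6r_{\mu_h}(h).$$

Sum over $h$. For each $\mathbf x\in\mathcal S_\mu$, the positive parts in the middle term add up to at most $\tau_1$. ∎

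Now let $\mu\sim\mathcal N(0,s^2I)$, and define

$$p=\mathbb E\sum_hw_\mu(h),\qquad \Gamma=\mathbb E\sum_hw_\mu(h)\,a_h(\mu).$$

Lemmas 3.2 and 4.3, together with (1) and (2), give

$$0\le1-p\le\frac1K+30\sqrt n\,e^B\tau_1\le K^{-1/10}. \tag{7}$$

**Lemma 4.5.** *We have $\Gamma<1/4$.*

*Proof.* Let $\mu'$ be an independent copy of $\mu$. For $\varphi\in[0,\pi/2]$ put

$$U=\mu\cos\varphi+\mu'\sin\varphi,\qquad V=\mu\sin\varphi-\mu'\cos\varphi.$$

For each $\varphi$, the vectors $U$ and $V$ are independent with law $\mathcal N(0,s^2I)$, and $\mu=U\cos\varphi+V\sin\varphi$. Since $dU/d\varphi=-V$,

$$a_h(\mu)-a_h(\mu')=\int_0^{\pi/2}\langle\nabla a_h(U),V\rangle\,d\varphi.$$

If $\rho(h)>0$, then $\mathbb E\,a_h(\mu')=0$ by oddness. Otherwise $w_\mu(h)=0$. Therefore

$$\Gamma=\int_0^{\pi/2}\Gamma_\varphi\,d\varphi,\qquad\text{where}\quad \Gamma_\varphi=\mathbb E\sum_hw_\mu(h)\langle\nabla a_h(U),V\rangle.$$

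Fix $\varphi$, and define

$$\mu_h=\mu+t\sin\varphi\,\nabla a_h(U),\qquad Y_h=\exp\Big(\frac{t\langle\nabla a_h(U),V\rangle}{s^2}-\frac{t^2\|\nabla a_h(U)\|^2}{2s^2}\Big).$$

Given $U$, replacing $V$ by $V+t\nabla a_h(U)$ turns $\mu$ into $\mu_h$, and $Y_h$ is the likelihood ratio of this shift. Hence, for every bounded Borel function $f$,

$$\mathbb E f(\mu_h)=\mathbb E[f(\mu)Y_h],\qquad \mathbb E\,Y_h^2\le e^{t^2/s^2}. \tag{8}$$

By (8), the Cauchy–Schwarz inequality and (6),

$$\mathbb E\sum_hr_{\mu_h}(h)\le\Big(\mathbb E\sum_hr_\mu(h)\Big)^{1/2}\Big(\mathbb E\sum_hr_\mu(h)Y_h^2\Big)^{1/2}\le\big(\tau_1e^{B+t^2/s^2}\big)^{1/2}.$$

For every value of $U$, the family $(\sin\varphi\,\nabla a_h(U))_h$ is spread. So Lemma 4.4 applies to every outcome with $\mu\in\mathcal G$. On the remaining outcomes, which have probability at most $1/K$, we use $\sum_hw_{\mu_h}(h)\le e^B$. With (1), (2) and (8), this gives

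$$\Sigma:=\mathbb E\sum_hw_\mu(h)Y_h=\mathbb E\sum_hw_{\mu_h}(h)\le e^{4\eta}+\frac{3M^2}{K^{1/8}}+\frac{72M^3}{K}+6\sqrt{\frac{2M^3}{K}}+\frac MK\le e^{4\eta}+K^{-1/10}.$$

Apply Jensen's inequality to $\ln Y_h$, under the probability measure on $(U,V,h)$ obtained by weighting with $w_\mu(h)/p$. Using (7) and $\eta\ge1/M$, we get

$$\frac{t\,\Gamma_\varphi}{p\,s^2}-\frac{t^2}{2s^2}\le\ln\frac\Sigma p\le4\eta+3K^{-1/10}\le5\eta.$$

Thus $\Gamma_\varphi\le t/2+5\eta s^2/t\le\frac1{20}+\frac1{10}$. Integrating over $\varphi$ gives $\Gamma\le3\pi/40<1/4$. ∎

On the other hand, Lemmas 3.1 and 4.3 give $\sum_hW_\mu(h)a_h(\mu)\ge3/7-2/K$ for every $\mu\in\mathcal G$. Since $|a_h|\le1$, (7) yields

$$\Gamma\ge\frac37-\frac2K-(1-p)>\frac25.$$

This contradicts Lemma 4.5 and proves Theorem 4.1. ∎

## 5 Typically Stable Algorithms for Minimizing a Bounded Loss

Let $\mathcal X$ be finite with $|\mathcal X|\ge3$, and fix a measurable loss function $\mathcal Z\times\mathcal X\to[0,1]$. Write $L_P(z)$ for the expected loss of $z$ under $P$, and $L_{\mathbf x}(z)$ for its average loss on $\mathbf x$. For a prior $\rho$ on $\mathcal Z$ and $D\ge1$, let

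$$\mathrm{opt}_{\rho,D}(P)=\min\big\{r:\ \rho\{z:L_P(z)\le r\}\ge e^{-D}\big\}.$$

This benchmark captures pure privacy, as in [BNS13]. Suppose that $\mathcal M$ is $(1,0)$-differentially private on $m$ examples and has loss at most $r(P)$ with probability at least $1/2$. Let $\rho$ be its output law on any fixed dataset. Its output law on every other dataset is at most $e^m\rho$, so

$$\rho\{L_P\le r(P)\}\ge e^{-m}/2,\qquad\text{and hence}\qquad \mathrm{opt}_{\rho,m+1}(P)\le r(P). \tag{9}$$

> **Algorithm 1 (Exponential mechanism).**
> **Input:** a dataset $\mathbf x\in\mathcal X^n$, a prior $\rho$, and $\Lambda>0$.
> **Output:** a point $z$ drawn with density proportional to $e^{-\Lambda L_{\mathbf x}(z)}$ with respect to $\rho$.

Algorithm 1 is $(2\Lambda/n,0)$-differentially private [MT07]. It is also $(\Lambda,0,0)$-typically stable, with oracle $\rho$.

**Lemma 5.1 (Error of Algorithm 1).** *For all $P$ and $D$, the expected value of $L_P$ at the output is at most $\mathrm{opt}_{\rho,D}(P)+D/\Lambda+\Lambda/(8n)$.*

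*Proof.* The output law $A$ minimizes $\mathbb E_A L_{\mathbf x}+\mathrm{KL}(A\|\rho)/\Lambda$ over all distributions. Compare it with $\rho$ conditioned on $L_P\le\mathrm{opt}_{\rho,D}(P)$. This shows that the minimum has expectation at most $\mathrm{opt}_{\rho,D}(P)+D/\Lambda$. The Donsker–Varadhan inequality gives

$$\mathbb E_AL_P\le\mathbb E_AL_{\mathbf x}+\frac{\mathrm{KL}(A\|\rho)}\Lambda+\frac1\Lambda\ln\mathbb E_\rho\, e^{\Lambda(L_P-L_{\mathbf x})}.$$

By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\Lambda/(8n)$. ∎

**Lemma 5.2 (Typical Stability of Algorithm 1).** *Let $0<\eta\le\Lambda$, let $\beta,\nu\in(0,1)$, and let $n\ge2\Lambda^2\eta^{-2}\ln(2/(\beta\nu))$. Then Algorithm 1 is $(\eta,2e^{2\Lambda}\beta,\nu)$-typically stable. If $\rho$ is uniform on a list of fewer than $1/\beta$ points, it is $(\eta,0,\nu)$-typically stable.*

*Proof.* Fix $P$, and let $\beta_{\mathbf x}=\rho\{|L_{\mathbf x}-L_P|>\eta/(2\Lambda)\}$. Hoeffding's inequality gives $\mathbb E\beta_{\mathbf X}\le\beta\nu$. So $\beta_{\mathbf X}\le\beta$ with probability at least $1-\nu$. In the case of a list, this forces $\beta_{\mathbf X}=0$.

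Let $F_{\mathbf x}(\mathcal O)=\int_{\mathcal O}e^{-\Lambda L_{\mathbf x}}d\rho$, define $F_P$ likewise, and take the oracle $W=F_P/F_P(\mathcal Z)$. Each of $F_{\mathbf x}(\mathcal O)$ and $F_P(\mathcal O)$ is at most $e^{\eta/2}$ times the other, plus $\beta_{\mathbf x}$. Therefore

$$F_{\mathbf x}(\mathcal O)\le e^{\eta/2}W(\mathcal O)F_P(\mathcal Z)+\beta_{\mathbf x}\le e^\eta W(\mathcal O)F_{\mathbf x}(\mathcal Z)+(e^{\eta/2}+1)\beta_{\mathbf x}.$$

Divide by $F_{\mathbf x}(\mathcal Z)\ge e^{-\Lambda}$. The reverse inequality is symmetric. ∎

**Lemma 5.3 (A Short List).** *For every $\rho$, $D\ge1$ and $\alpha\in(0,1)$, there is a list of $N$ points, with $\ln N=O(D+\ln(1/\alpha)+\ln\ln|\mathcal X|)$, whose uniform distribution $\rho'$ satisfies $\mathrm{opt}_{\rho',D+1}(P)\le\mathrm{opt}_{\rho,D}(P)+\alpha$ for all $P$.*

*Proof.* Put $p=e^{-D}$, $k=\lceil2\alpha^{-2}\ln(16/p)\rceil$ and $N=\lceil8p^{-2}\ln(4|\mathcal X|^k)\rceil$. Draw the list independently from $\rho$. For fixed $\mathbf y\in\mathcal X^k$, the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] shows that

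$$\sup_r\big|\rho'\{L_{\mathbf y}\le r\}-\rho\{L_{\mathbf y}\le r\}\big|\le p/4$$

except with probability $2e^{-Np^2/8}$. Fix a list for which this holds for all $\mathbf y\in\mathcal X^k$.

Given $P$, let $\mathcal D_{\mathbf y}=\{z:|L_{\mathbf y}(z)-L_P(z)|>\alpha/2\}$. For $\mathbf y\sim P^k$, each $z$ lies in $\mathcal D_{\mathbf y}$ with probability at most $p/8$. So some $\mathbf y$ has $\rho(\mathcal D_{\mathbf y})+\rho'(\mathcal D_{\mathbf y})\le p/4$. For this $\mathbf y$ and $r=\mathrm{opt}_{\rho,D}(P)$,

$$\rho'\{L_P\le r+\alpha\}\ge\rho\{L_{\mathbf y}\le r+\tfrac\alpha2\}-\tfrac p4-\rho'(\mathcal D_{\mathbf y})\ge\rho\{L_P\le r\}-\tfrac p2\ge\tfrac p2.\qquad∎$$

**Theorem 5.4 (Conversion).** *Let $\rho$ be a prior, $D\ge1$, $0<\eta\le D$, $\alpha,\nu\in(0,1)$ and $\tau\in[0,1)$. There is an $(\eta,\tau,\nu)$-typically stable algorithm whose expected loss is at most $\mathrm{opt}_{\rho,D}(P)+3\alpha$ for every $P$, and which uses*

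$$n=O\left(\frac{D^2}{\alpha^2\eta^2}\Big(\frac D\alpha+\ln\frac1\nu+\min\Big\{\ln\ln|\mathcal X|,\ \ln\frac1\tau\Big\}\Big)\right)$$

*examples. By (9), this applies with $D=m+1$ to any $(1,0)$-differentially private learner on $m$ examples.*

*Proof.* Run Algorithm 1 with $\Lambda=(D+1)/\alpha$. If $\ln(1/\tau)\le\ln\ln|\mathcal X|$, use the prior $\rho$ and apply Lemma 5.2 with $\beta=\tau e^{-2\Lambda}/2$. Otherwise use the prior $\rho'$ of Lemma 5.3 and $\beta=1/(2N)$. In both cases also require $n\ge\Lambda/(8\alpha)$, which is within the stated bound because $\eta\le D$. Lemma 5.1 gives the accuracy. ∎

**Theorem 5.5 (Large-Margin Halfspaces).** *Let $d\ge2$ and $\gamma\le1/100$.*

1. *For $0<\eta\le\gamma^{-2}$, $\tau\in[0,1)$ and $\nu\in(0,1)$, there is an $(\eta,\tau,\nu)$-typically stable $\gamma$-learner that outputs halfspaces and uses $O\big(\eta^{-2}\gamma^{-4}(\gamma^{-2}+\ln(1/\nu)+\ln\min\{d,1/\tau\})\big)$ examples.*
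2. *There is a $\gamma$-learner on $O(\gamma^{-2})$ examples, with expected error at most $0.05$, that is both $(1,0)$-differentially private and $(500\gamma^{-2},0,0)$-typically stable.*

*Proof.* Use the classification loss. Let $\rho$ be the law of $y\mapsto\mathrm{sign}\langle g,y\rangle$ for $g\sim\mathcal N(0,I)$, and let $P$ have margin $\gamma$ with respect to $u$.

The event $\langle g,u\rangle\ge3/\gamma$ has probability at least $(2\pi)^{-1/2}e^{-(3/\gamma+1)^2/2}\ge2e^{-5/\gamma^2}$. On this event, for each $(y,\sigma)$ in the support of $P$, the value $\sigma\langle g,y\rangle$ is at least $3$ plus an independent centered Gaussian of variance at most $1$. The conditional expected error is therefore at most $e^{-9/2}<0.012$. By Markov's inequality,

$$\mathrm{opt}_{\rho,D}(P)\le0.03\qquad\text{for }D=5\gamma^{-2}. \tag{10}$$

Part 1 follows from Theorem 5.4 with $\alpha=1/20$. For Part 2, run Algorithm 1 with $\Lambda=500\gamma^{-2}$ and $n=\lceil20\Lambda\rceil$, and apply Lemma 5.1. ∎

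Part 1 matches Theorem 4.1 whenever $1/K\le\nu\le1/8$. By Part 2, the problem has a pure private learner with $m=O(\gamma^{-2})$. So in the range of Theorem 4.1, the term $m^2\eta^{-2}\min\{\ln\ln|\mathcal X|,\ln(1/\tau)\}$ in Theorem 5.4 is optimal up to a constant.

## 6 Applications to Composition and Learning

### 6.1 Amplification and adaptive composition

Fix $\gamma\le1/100$. By Theorem 5.5, $O(\gamma^{-2})$ examples give pure typical stability with $\eta=500\gamma^{-2}$ in every dimension. By Theorem 4.1, reducing $\eta$ to $c\gamma^{-2}$ requires a number of examples that tends to infinity with $d$. Hence there is no general method for reducing $\eta$ whose cost is independent of the domain.

The next theorem shows that no such method restores purity after composition either.

**Theorem 6.1.** *For all $\eta,\nu\in(0,1)$ and $\eta^*>0$, there are $\gamma$ and $n$ with the following properties.*

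1. *In every dimension $d$, some $\gamma$-learner on $n$ examples is the adaptive composition of a $(0,0,0)$-typically stable algorithm and an $(\eta,0,\nu)$-typically stable algorithm.*
2. *Every $(\eta^*,0,1/8)$-typically stable $\gamma$-learner needs $\Omega(\ln d)$ examples as $d\to\infty$.*

*Proof.* Choose $\gamma\le1/100$ with $\eta^*\le c\gamma^{-2}$. Theorem 4.1 gives the second property.

For the first, we treat a random list as public coins, as in [GKM21]. Take $\rho$ and $D$ from (10). The first algorithm ignores the data and outputs $N=\lceil10e^{2D}\rceil$ independent draws from $\rho$. The second runs Algorithm 1 with $\Lambda=10(D+1)$ and the uniform prior $\rho'$ on that list. Choose $n\ge2\Lambda$ large enough for Lemma 5.2 with $\beta=1/(2N)$. This $n$ does not depend on $d$, and the second algorithm is $(\eta,0,\nu)$-typically stable for every list.

For each $P\in\mathcal P_{d,\gamma}$, Hoeffding's inequality and (10) give $\mathrm{opt}_{\rho',D+1}(P)\le0.03$ with probability at least $1-e^{-5}$ over the list. By Lemma 5.1, the expected error is at most $e^{-5}+0.03+0.1+1/16<1/4$. ∎

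### 6.2 Total concept classes

Let $\mathcal U$ be a finite set and $\mathcal C\subseteq\{\pm1\}^{\mathcal U}$. A distribution on labeled examples is *realizable* if some $f\in\mathcal C$ has zero error on it. In this setting the size of the domain plays no role.

**Theorem 6.2.** *Let $0<\alpha\le1/16$. Suppose that a $(1,0)$-differentially private algorithm on $m$ examples has error at most $\alpha$ with probability at least $3/4$ on every realizable distribution. Then for all $\eta,\nu\in(0,1)$ there is an $(\eta,0,\nu)$-typically stable algorithm on $\mathrm{poly}(m,1/\alpha,1/\eta,\ln(1/\nu))$ examples, with expected error at most $4\alpha$ on every realizable distribution.*

We use three published results.

- **(F1)** [FX15, Theorems 1.1, 1.2 and 2.5]. Under the hypothesis of the theorem, $\mathcal C$ has Littlestone dimension $O(m)$.
- **(F2)** [GGKM21, Theorem 1.1 and its formal version]. A class of Littlestone dimension at most $k$ has an $(\varepsilon,\delta)$-differentially private learner with outputs in the class. On realizable distributions it has error at most $\alpha$ with probability at least $1-\alpha$, using $k^6\varepsilon^{-1}\alpha^{-2}\,\mathrm{polylog}(k/(\varepsilon\delta\alpha))$ examples.
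- **(F3)** [GKK+23, Theorem 31]. Let $\eta'=\varepsilon\sqrt{n\ln(1/(\nu\delta))}$. If $\varepsilon,\delta,\nu,\eta'$ are below an absolute constant, then every $(\varepsilon,\delta)$-differentially private algorithm on $n$ examples with finite range is $(O(\eta'),O(n\delta),\nu)$-typically stable.

The proof removes $\tau$ by randomized post-processing, an approach used for differential privacy in [LWMW25]. Its minimax step follows [FX15].

*Proof.* Let $\rho$ be the prior in (9), and fix $f\in\mathcal C$. For each distribution on $\mathcal U$, conditioning $\rho$ gives a distribution $\kappa\le2e^m\rho$ on hypotheses whose expected disagreement with $f$ is at most $\alpha$. The distributions bounded by $2e^m\rho$ form a compact convex set. By the minimax theorem, one of them, $\kappa_f$, satisfies $\mathbb P_{h\sim\kappa_f}[h(u)\ne f(u)]\le\alpha$ for every $u\in\mathcal U$.

Let $\mathcal B(f)$ be a draw from $(1-\alpha)\kappa_f+\alpha\rho$. At every point it disagrees with $f$ with probability at most $2\alpha$. Its law lies between $\alpha\rho$ and $2e^m\rho$.

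Put $\tau=\alpha\eta e^{-m}/4$, and assume without loss of generality that $\nu$ is small enough for (F3). Let $\mathcal A$ be the learner given by (F1) and (F2) with $\delta=\tau\varepsilon^2$. Both $\eta'^2$ and $n\delta/\tau$ are at most $\varepsilon\cdot\mathrm{poly}(m,1/\alpha,\ln(1/(\varepsilon\eta\nu)))$. By (F3), some $\varepsilon=1/\mathrm{poly}(m,1/\alpha,1/\eta,\ln(1/\nu))$ therefore makes $\mathcal A$ an $(\eta/2,\tau,\nu)$-typically stable algorithm with the stated sample size.

Output $\mathcal B(\mathcal A(\mathbf x))$. Its expected error on realizable distributions is at most $2\alpha+2\alpha$. To check stability, fix an event $\mathcal O$ and put $\psi(f)=\mathbb P[\mathcal B(f)\in\mathcal O]$. Then $\max\psi\le(2e^m/\alpha)\min\psi$. If $\mathcal A(\mathbf x)\approx_{\eta/2,\tau}W$, then

$$\mathbb E\,\psi(\mathcal A(\mathbf x))\le e^{\eta/2}\,\mathbb E_W\psi+\tau\max\psi\le\big(e^{\eta/2}+\eta/2\big)\mathbb E_W\psi\le e^\eta\,\mathbb E_W\psi.$$

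The reverse inequality is symmetric. So applying $\mathcal B$ to the oracle of $\mathcal A$ gives an oracle for the pure guarantee. ∎

The converse also holds, up to a constant factor in the error. Consider an $(\eta,0,1/8)$-typically stable learner on $n$ examples with expected error $\alpha$. The proofs of Lemmas 3.1 and 3.2 apply with a single segment of mixtures, because stability holds for all distributions. Together with Markov's inequality, they give a prior with $\mathrm{opt}_{\rho,D}(P)=O(\alpha)$ for all realizable $P$, where $D=O(1+\eta\sqrt n)$. By Lemma 5.1, Algorithm 1 is then a $(1,0)$-differentially private learner with expected error $O(\alpha)$ on $O(D/\alpha^2)$ examples.
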